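\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\pf}[2]{\par\medskip\noindent{\it #1.} #2\ \rule{2mm}{2mm}\par\medskip}

\title{Short Proofs of the Even Dar--Sandler Bounds\\ for Telling Two Distributions Apart}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Given $s$ samples from each of two unknown distributions $P$ and $Q$ on $[n]$,
we must decide which of them produced a third sample of size $s$. Even Dar and
Sandler related the difficulty of this task to
$\rho=\nm{P+Q}_2/\nm{P-Q}_2^2$. We give short, self-contained proofs of both of
their sample bounds. For the upper bound we replace their algorithm by a
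majority vote on the sign of an inner product. Given $\rho$, it errs with
probability at most $2e^{-s/(208\rho)}$, with no restriction on the individual
probabilities. The lower bound keeps their assumptions: the pair is weakly
disjoint, the labels are unknown, and $s$ is at most $1/(4\nm{P-Q}_3)$,
$1/\nm{P}_\infty$ and $1/\nm{Q}_\infty$. Under these assumptions, error $1/3$
cannot be achieved with $s\le\rho/12000$. The main step of each proof is one
variance estimate.
\end{abstract}

\section{Introduction}

Deciding which of two sources generated a data set, when the sources themselves
are known only through samples, is a basic task in distribution testing. Its
worst-case cost on a domain of size $n$ is of order $n^{2/3}$ for distributions
at constant $L_1$ distance~\cite{batu,valiant,cdvv}. Even Dar and
Sandler~\cite{eds} asked for the cost of a particular pair. They bounded it
above in terms of $\nm{P+Q}_2/\nm{P-Q}_2^2$, and below by the same quantity for
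weakly disjoint pairs that meet some technical conditions.

\paragraph{Our Contribution}
We reprove both bounds by elementary arguments that use no lemma
of~\cite{eds} and no result from the testing literature.

The algorithm of~\cite{eds} first compares estimated norms and then counts
collisions. Its analysis transfers concentration bounds between two sampling
models. The shortest later route that we know is the $L_2$ estimator of Chan,
Diakonikolas, Valiant and Valiant~\cite[Proposition~6]{cdvv}, which already
gives the rate in our Theorem~\ref{thm:upper}. That route passes to Poisson
sample sizes and needs fourth moments of the counts. Diakonikolas et
al.~\cite{dgpp} avoid Poissonization with a longer variance calculation. We use
an inner product of two \emph{independent} vectors whose mean has the sign that
we want to learn. Its analysis needs only the variance of an average, with no
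Poissonization, fourth moments or threshold. The splitting idea is that of the
cross-MMD statistic of Shekhar, Kim and Ramdas~\cite{skr}, adapted here to three
samples. Unsplit statistics for our problem appear in~\cite{kelly,gp}, and
classifiers evaluated on held-out samples in~\cite{ghp}.

The larger saving is in the lower bound. The argument of~\cite{eds} introduces
a problem with hints, reduces the data to three collision counts, and estimates
a likelihood ratio that depends on random sampled masses. The standard general
tool is Valiant's moment theorem~\cite{valiant}, which rests on a multivariate
Poisson approximation. In the form quoted in~\cite[Theorem~8]{cdvv}, it requires
probabilities at most $1/(1000s)$ and control of moments of every order. We do
not approximate the law of the data at all. We show that one extra element, seen
at most twice, is hard to notice among the elements shared by $P$ and $Q$. We
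then undo the informative collisions one at a time, and what remains has the
same law under both hypotheses.

Poissonization, fingerprints, and the use of shared elements as noise come
from~\cite{batu,valiant}. Discarding triple collisions through the $3$-norm
comes from~\cite{eds}. Our Lemma~\ref{lem:shift} is a shift estimate of the kind
studied by Mattner and Roos~\cite{mr}, and its proof is close to that of
R\"ollin and Ross~\cite[Theorem~3.6]{rr}. We have not seen it used to obtain
this lower bound.

\paragraph{Paper Overview}
Sections~\ref{sec:problem} and~\ref{sec:results} state the problem and the two
theorems. Section~\ref{sec:prelim} contains the probabilistic tools.
Section~\ref{sec:alg} proves the upper bound and Section~\ref{sec:lower} the
lower bound.

\section{Problem Formulation}\label{sec:problem}

We identify distributions on $[n]$ with their probability vectors, such as
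$P=(p_x)$ and $Q=(q_x)$.

\begin{problem}[Distinguishability~\cite{eds}]
An algorithm receives $s$ independent samples from each of $P$, $Q$ and $T$,
where either $T=P$ (hypothesis $H_1$) or $T=Q$ (hypothesis $H_2$). It must
answer ``$P$'' under $H_1$ and ``$Q$'' under $H_2$.
\end{problem}

The algorithm may be randomized. Its \emph{error} on a class of pairs is the
largest probability of a wrong answer, over all pairs in the class and both
hypotheses. In~\cite{eds}, solving the problem means achieving error
$\mathrm{polylog}(s)/s^2$ and answering almost uniformly at random when $P=Q$.

\section{Results}\label{sec:results}

\begin{theorem}\label{thm:upper}
Let $\alpha,s>0$. Algorithm~\ref{alg:main} takes at most $s$ samples from each
of $P$, $Q$ and $T$. On the class of pairs with
$\nm{P-Q}_2^2\ge\alpha\nm{P+Q}_2$, its error is at most $2e^{-\alpha s/208}$.
In particular, for $s=60|\log\alpha|^{7/2}/\alpha$ its error is at most $c/s^2$,
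where $c$ is a universal constant. If $P=Q$, it gives each answer with
probability $1/2$.
\end{theorem}

This is the guarantee of Theorem~1 of~\cite{eds}, without the assumption
$p_x,q_x\le 1/(2s)$. That theorem names a particular procedure, and we prove the
guarantee for a different one. Some change to the printed procedure is
unavoidable. It answers ``$Q$'' if its norm estimate for $T$ is at least its
estimate for $P$ in each of $\log s$ repetitions. When $T=P$, symmetry shows
that this rule alone costs error at least $2^{-\log s}\ge 1/s$.

\begin{definition}[\cite{eds}]
The pair $P,Q$ is \emph{weakly disjoint} if $p_x=q_x$ whenever both are
positive. Its \emph{common} set is $\CC=\{x:p_x=q_x>0\}$, and its
\emph{disjoint} set is $\DD=\{x:p_x\ne q_x\}$.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $P\neq Q$ be weakly disjoint, and let $s$ be a positive integer with
\begin{equation}\label{eq:hyp}
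s\le\min\left\{\frac{1}{4\nm{P-Q}_3},\ \frac1{\nm{P}_\infty},\
\frac1{\nm{Q}_\infty},\ \frac{\nm{P+Q}_2}{12000\,\nm{P-Q}_2^2}\right\}.
\end{equation}
Then every algorithm with $s$ samples from each source has error greater than
$1/3$ on the class of pairs $(\pi P,\pi Q)$, where $\pi$ ranges over the
permutations of $[n]$.
\end{theorem}

This is Theorem~2 of~\cite{eds}, with its universal constant made explicit. The
proof there aims at excluding error $1/100$.

Write $\rho=\nm{P+Q}_2/\nm{P-Q}_2^2$. If the pair is weakly disjoint and the
last term in~\eqref{eq:hyp} is the smallest, the two theorems place the number
of samples needed for error $1/3$ on its permutation class between $\rho/12000$
and $\lceil373\rho\rceil$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Averages and Majority Votes}

Let $\hat R$ be the empirical distribution of $m$ independent samples from $R$.
For a fixed vector $u$, the number $\ip{u}{\hat R}$ is an average of $m$
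independent copies of $u_X$, where $X\sim R$. Hence
\begin{equation}\label{eq:avg}
\E\hat R=R,\qquad \Var\ip{u}{\hat R}\le\frac1m\sum_x R_x u_x^2 .
\end{equation}

\begin{lemma}\label{lem:majority}
If each of $r$ independent rounds fails with probability at most $1/10$, then at
least half of them fail with probability at most $e^{-r/2}$.
\end{lemma}
\pf{Proof}{If $B$ rounds fail, Markov's inequality gives
$\Pr[B\ge r/2]\le 3^{-r}\,\E\,9^B\le(1.8/3)^r\le e^{-r/2}$.}

\subsection{Shifting a Fingerprint}

The \emph{signature} of an element $x$ is the triple
$\sigma_x\in\mathbb Z_{\ge0}^3$ of its numbers of occurrences in three samples.
We write $|\tau|$ for the sum of the entries of a triple $\tau$. Let $e_\tau$ be
the unit vectors indexed by the nonzero triples, and put $e_0=0$. The
\emph{fingerprint} of a set $A$ is $\sum_{x\in A}e_{\sigma_x}$. It records how
many elements of $A$ have each nonzero signature. A \emph{test} is any function
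from finitely supported integer vectors with this index set to $[0,1]$.

\begin{lemma}\label{lem:shift}
Let $F$ be the fingerprint of finitely many elements with independent
signatures. Suppose that the entries of $\sigma_x$ are independent Poisson
variables, each of mean $\lambda_x\in(0,1]$. Put
$\lambda=(\sum_x\lambda_x^2)^{1/2}$ and $\eta=\min\{1,7/\lambda\}$, with
$\eta=1$ if there are no elements. Then for every test $f$ and every $\tau$ with
$|\tau|\le2$,
\[
|\E f(F+e_\tau)-\E f(F)|\le\eta .
\]
\end{lemma}
\pf{Proof}{The bound $1$ is trivial, so assume $\lambda>0$. Independently of the
signatures, choose one element, taking $x$ with probability
$a_x=\lambda_x^2/\lambda^2$. Let $F'$ be the fingerprint of the other elements.
We show that both $F$ and $F+e_\tau$ are close to $F'+e_\tau$.

By independence of the signatures,
\[
\E f(F'+e_\tau)=\sum_x a_x\,\E[f(F)\mid\sigma_x=\tau]=\E[f(F)D],
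\qquad
D=\sum_x a_x\frac{\mathbf 1\{\sigma_x=\tau\}}{\Pr[\sigma_x=\tau]} .
\]
Since $\lambda_x\le1$ and $|\tau|\le2$, we have
\[
\Pr[\sigma_x=\tau]=\frac{e^{-3\lambda_x}\lambda_x^{|\tau|}}{\tau_1!\,\tau_2!\,\tau_3!}
\ge\frac{\lambda_x^2}{2e^3}.
\]
The terms of $D$ are independent, so $\E D=1$ and
$\Var D\le\sum_x a_x^2/\Pr[\sigma_x=\tau]\le 2e^3/\lambda^2<49/\lambda^2$.
Therefore
\begin{equation}\label{eq:plant}
|\E f(F'+e_\tau)-\E f(F)|
=\bigl|\E[(f(F)-\tfrac12)(D-1)]\bigr|
\le\tfrac12\sqrt{\Var D}\le\frac{7}{2\lambda}.
\end{equation}
Now apply~\eqref{eq:plant} to the test $f(\cdot+e_\tau)$ and the signature $0$.
This gives $|\E f(F'+e_\tau)-\E f(F+e_\tau)|\le7/(2\lambda)$. Adding the two
bounds proves the lemma.}

\section{Algorithm and Analysis}\label{sec:alg}

In each round, the algorithm estimates $P-Q$ from one part of the data and
$2T-P-Q$ from another. These two vectors are equal under $H_1$ and opposite
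under $H_2$, so the round votes by the sign of the inner product of the
estimates.

\begin{algorithm}[ht]
\caption{Voting by inner products}\label{alg:main}
\noindent{\it Input:} Parameters $\alpha$ and $s$, and samples from $P$, $Q$ and $T$.\\
{\it Output:} ``$P$'' or ``$Q$''.\\
{\it Description:}
\begin{enumerate}
\item Set $m=\lceil50/\alpha\rceil$ and $r=\lfloor s/(2m)\rfloor$.
\item Repeat $r$ times:
\begin{enumerate}
\item Form two empirical distributions for each source,
$\hat P,\hat P',\hat Q,\hat Q',\hat T,\hat T'$, each from $m$ fresh samples.
\item Put $U=\hat P-\hat Q$ and $V=\hat T+\hat T'-\hat P'-\hat Q'$.
\item Vote ``$P$'' if $\ip UV>0$, vote ``$Q$'' if $\ip UV<0$, and otherwise abstain.
\end{enumerate}
\item Return the answer with more votes, breaking a tie with a fair coin.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:round}
If $\nm{P-Q}_2^2\ge\alpha\nm{P+Q}_2$, then each round casts the correct vote
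with probability at least $9/10$.
\end{lemma}
\pf{Proof}{Write $\Delta=P-Q$, $W=P+Q$ and $\nm u_W^2=\sum_xW_xu_x^2$. The
vectors $U$ and $V$ are independent, with $\E U=\Delta$ and $\E V=\pm\Delta$,
where the sign is positive under $H_1$. So $\E\ip UV=\pm\nm\Delta_2^2$.
By~\eqref{eq:avg} and $T\le W$, every fixed vector $u$ satisfies
\[
\Var\ip uU\le\nm u_W^2/m,\qquad \Var\ip uV\le3\nm u_W^2/m .
\]
Taking coordinate vectors in the first bound gives
$\E U_x^2\le\Delta_x^2+W_x/m$. Conditioning on $U$, the law of total variance
yields
\[
\Var\ip UV\le\Var\ip U\Delta+\frac3m\,\E\nm U_W^2
\le\frac{4\nm\Delta_W^2}m+\frac{3\nm W_2^2}{m^2}.
\]
Finally, $\nm\Delta_W^2\le\nm W_2\nm\Delta_2^2$ and
$\nm W_2\le\nm\Delta_2^2/\alpha$. By Chebyshev's inequality, the round fails to
cast the correct vote with probability at most
$4/(\alpha m)+3/(\alpha m)^2<1/10$.}

\pf{Proof of Theorem~\ref{thm:upper}}{The algorithm takes $2mr\le s$ samples
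from each source. It can err only if at least half of the rounds fail to cast
the correct vote. By Lemmas~\ref{lem:majority} and~\ref{lem:round}, this has
probability at most $e^{-r/2}$. Since
$\alpha\le\nm{P-Q}_2^2/\nm{P+Q}_2\le\nm{P-Q}_2\le2$, we have $m\le52/\alpha$ and
$r\ge\alpha s/104-1$. The error is thus at most $2e^{-\alpha s/208}$.

Now let $\ell=|\log\alpha|$ and $s=60\ell^{7/2}/\alpha$. Then $s^2$ times the
error is at most $7200\,\ell^7\exp(2\ell-60\ell^{7/2}/208)$, which is bounded on
$\ell\ge0$. (We use natural logarithms; another base changes only $c$.)

If $P=Q$, exchanging $\hat P$ and $\hat Q$ in every round preserves the law of
the data and reverses every vote. The two answers are then equally likely.}

\section{Lower Bounds for Weakly Disjoint Distributions}\label{sec:lower}

Fix $P$, $Q$ and $s$ as in Theorem~\ref{thm:lower}. Draw three samples from $P$,
$Q$ and $T$ whose sizes are independent Poisson variables of mean $s$. The
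entries of $\sigma_x$ are then Poisson with means $sp_x$, $sq_x$ and $sT_x$, and
all entries of all signatures are independent.

Let $F$ be the fingerprint of $\CC$ and $G$ the fingerprint of $\DD$, so that
$F+G$ is the fingerprint of the whole domain. The vectors $F$ and $G$ are
independent, and the law of $F$ does not depend on the hypothesis. We write
$\E_h$ for expectation under $H_h$. We begin with the usual reduction to
fingerprints.

\begin{lemma}\label{lem:reduce}
If some algorithm with $s$ samples has error at most $1/3$ on the class of pairs
$(\pi P,\pi Q)$, then some test $f$ satisfies
\[
\E_1f(F+G)-\E_2f(F+G)\ge 1/24 .
\]
\end{lemma}
\pf{Proof}{A Poisson variable $N$ of mean $s$ has $\Pr[N\ge s]\ge1/2$, because
\[
\frac{\Pr[N=s+j]}{\Pr[N=s-1-j]}=\prod_{i=1}^j\frac{s^2}{s^2-i^2}\ge1
\qquad(0\le j<s).
\]
Relabel the three samples by one uniformly random permutation. If each has at
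least $s$ entries, run the algorithm on the first $s$ entries of each.
Otherwise answer ``$Q$''. The first case has probability at least $1/8$, and
this probability is the same under both hypotheses. So the probability of
answering ``$P$'' is larger under $H_1$ than under $H_2$ by at least
$\frac18(\frac23-\frac13)=\frac1{24}$.

Given $F+G=v$, the relabelled array of signatures is uniform among the arrays
with fingerprint $v$, since these form a single orbit under permutations. Given
that array, the three samples are independent uniform orderings of their
multisets. Neither law depends on the hypothesis. We can therefore let $f(v)$ be
the conditional probability of answering ``$P$'', with $f(v)=0$ if $v$ cannot
occur.}

\pf{Proof of Theorem~\ref{thm:lower}}{Suppose that error $1/3$ can be achieved,
and take $f$ from Lemma~\ref{lem:reduce}. Define the test $g(v)=\E f(F+v)$, so
that $\E_1g(G)-\E_2g(G)\ge1/24$. By~\eqref{eq:hyp}, Lemma~\ref{lem:shift}
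applies to $F$ with $\lambda_x=sp_x$ for $x\in\CC$. Let $\lambda$ and $\eta$ be
as in that lemma. Applying it to the translates of $f$ shows that $g$ changes by
at most $\eta$ whenever we add or subtract a vector $e_\tau$ with $|\tau|\le2$.

Let $N_i$ be the number of entries of the $i$th sample that lie in $\DD$, and
put
\[
G^0=N_1e_{(1,0,0)}+N_2e_{(0,1,0)}+N_3e_{(0,0,1)} .
\]
This is the fingerprint that $\DD$ would have if all these entries were
distinct. Since $P(\DD)=1-P(\CC)=Q(\DD)$, \emph{the law of $G^0$ is the same
under both hypotheses}. In particular, $\E_1g(G^0)=\E_2g(G^0)$.

Let $K_j$ count the elements $x\in\DD$ with $|\sigma_x|\ge j$. If $K_3=0$, we
obtain $G$ from $G^0$ in $3K_2$ steps: for each element seen twice, subtract two
singletons and add its signature. As $g$ takes values in $[0,1]$, in all cases
\[
|g(G)-g(G^0)|\le3\eta K_2+K_3 .
\]
For $x\in\DD$, the count $|\sigma_x|$ is Poisson with mean $2s|p_x-q_x|$ under
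one hypothesis and $s|p_x-q_x|$ under the other. A Poisson variable $N$ of mean
$\theta$ satisfies $\Pr[N\ge j]\le\E\binom Nj=\theta^j/j!$. Hence
\[
\E_1K_j+\E_2K_j\le\frac{2^j+1}{j!}\,s^j\nm{P-Q}_j^j .
\]
Put $k=s^2\nm{P-Q}_2^2$. Since $s\nm{P-Q}_3\le1/4$, we obtain
\begin{equation}\label{eq:final}
\frac1{24}\le\sum_{h=1,2}\E_h|g(G)-g(G^0)|\le\frac{15}2\,\eta k+\frac3{128}.
\end{equation}

It remains to bound $\eta k$. Let $b=12000$. The last condition
in~\eqref{eq:hyp} and weak disjointness give
\[
bk\le s\nm{P+Q}_2=\sqrt{4\lambda^2+k}\le2\lambda+\sqrt k .
\]
So either $bk\le4\lambda$ or $bk\le2\sqrt k$. In the first case
$\eta k\le7k/\lambda\le28/b$. In the second,
$\eta k\le k\le4/b^2\le28/b$. The right side of~\eqref{eq:final} is therefore at
most $210/12000+3/128<0.041<1/24$, a contradiction.}

\section{Conclusions and Open Directions}

Each assumption of Theorem~\ref{thm:lower} has a visible role. Weak disjointness
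splits the fingerprint into independent noise $F$ and signal $G$. The
$\infty$-norm conditions make the noise large enough, the $3$-norm condition
makes triples in the signal rare, and the $2$-norm condition lets the noise hide
the pairs.

We have not removed any of these assumptions, and our lower bound concerns
constant error only. It would be interesting to know whether a similar shift
argument can handle pairs that are not weakly disjoint, or give the correct
dependence on the error probability.

\begin{thebibliography}{11}

\bibitem{batu} T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D. Smith, P.~White.
Testing closeness of discrete distributions. \emph{J. ACM} 60(1), 2013.
Preliminary version in FOCS 2000.

\bibitem{cdvv} S.-O. Chan, I.~Diakonikolas, G.~Valiant, P.~Valiant.
Optimal algorithms for testing closeness of discrete distributions.
SODA 2014. Numbering as in arXiv:1308.3946.

\bibitem{dgpp} I.~Diakonikolas, T.~Gouleakis, J.~Peebles, E.~Price.
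Collision-based testers are optimal for uniformity and closeness.
arXiv:1611.03579, 2016.

\bibitem{eds} E.~Even Dar, M.~Sandler.
Telling two distributions apart: a tight characterization.
arXiv:1110.3100, 2011.

\bibitem{ghp} P.~R. Gerber, Y.~Han, Y.~Polyanskiy.
Minimax optimal testing by classification. COLT 2023. arXiv:2306.11085.

\bibitem{gp} P.~R. Gerber, Y.~Polyanskiy.
Likelihood-free hypothesis testing. arXiv:2211.01126, 2022.

\bibitem{kelly} B.~G. Kelly, A.~B. Wagner, T.~Tularak, P.~Viswanath.
Classification of homogeneous data with large alphabets.
\emph{IEEE Trans. Inform. Theory} 59(2), 2013.

\bibitem{mr} L.~Mattner, B.~Roos.
A shorter proof of Kanter's Bessel function concentration bound.
\emph{Probab. Theory Related Fields} 139, 2007.

\bibitem{rr} A.~R\"ollin, N.~Ross.
Local limit theorems via Landau--Kolmogorov inequalities.
\emph{Bernoulli} 21(2):851--880, 2015.

\bibitem{skr} S.~Shekhar, I.~Kim, A.~Ramdas.
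A permutation-free kernel two-sample test. NeurIPS 2022. arXiv:2211.14908.

\bibitem{valiant} P.~Valiant.
Testing symmetric properties of distributions.
\emph{SIAM J. Comput.} 40(6):1927--1968, 2011.

\end{thebibliography}
\end{document}
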